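\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,xspace}
\usepackage[centering,textwidth=15cm,textheight=22cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{question}{Question}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\CutP}{\textsc{Cut}^\square}
\newcommand{\MC}{\textsc{MaxCut}\xspace}
\newcommand{\mypar}{\subsection*}

\title[MaxCut on Graphs of Bounded Shattering Number]{Weighted MaxCut in Randomized Polynomial Time on Graphs of Bounded Shattering Number}
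\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We introduce a minor-monotone graph invariant, the shattering number. It is the largest size of an edge set for which the conditional generating functions of the cuts satisfy no homogeneous polynomial relation. For every fixed bound on this number, we give a randomized polynomial-time algorithm that solves \MC with arbitrary weights encoded in binary, counts the maximum cuts, and evaluates the generating function of the cuts at rational points. The algorithm uses no embedding or decomposition, and it works equally for binary linear codes. The shattering number is bounded in terms of genus and in terms of treewidth, and it stays bounded under iterated $3$-sums and perturbations of bounded rank. In particular, weighted \MC on any fixed surface is solvable in randomized polynomial time.
\end{abstract}

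\maketitle

\section{Introduction}
Given a graph $G=(V,E)$ with integer edge weights, the \MC problem asks for a cut of largest total weight. Equivalently, one maximizes a linear function over the \emph{cut polytope} $\CutP(G)$, whose vertices are the indicator vectors of the cuts. Throughout, weights may have either sign and are encoded in binary.

The problem is NP-hard already on $K_6$-minor-free graphs \cite{Bar83}. It is polynomial on planar graphs \cite{OD72,Had75}, on $K_5$-minor-free graphs \cite{Bar83}, and on $H$-minor-free graphs whenever $H$ can be drawn with one crossing \cite{Kam12}. Chimani, Juhnke-Kubitzke, Nover and R\"omer \cite{CJNR19} described the cut polytopes of $K_{3,3}$-minor-free graphs and solved \MC on them as fast as on planar graphs. They asked what can be said for other excluded minors and for $4$-sums.

On surfaces the picture is less complete. Galluccio, Loebl and Vondr\'ak \cite{GLV01} solve \MC for bounded genus by enumerating cuts with Pfaffians, but their running time is polynomial in the \emph{magnitude} of the weights. For unrestricted weights, \MC is fixed-parameter tractable in the crossing number \cite{CDJ20,KKMT19}, and \cite{CDJ20} asks about genus and skewness. We know of no published algorithm that is polynomial in the encoding length even on the torus. Recent work on this case gives upper bounds and a heuristic \cite{GF26}.

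Each of these algorithms is tailored to one structure: a drawing, an embedding or a clique-sum decomposition. We show that one algebraic property, shared by all these tractable classes, is enough on its own.

\mypar{Our contribution and organization of this paper}
Fix a set $T$ of edges and sort the cuts of $G$ by their intersection with $T$. This gives $2^{|T|}$ generating functions in the variables of the remaining edges. We call $T$ \emph{shattered} if they satisfy no nonzero homogeneous polynomial relation, and we let $\sh(G)$ be the largest size of a shattered set. The definition makes sense for every binary linear code.

After the preliminaries in Section~\ref{sec:prelim}, we prove our main result in Section~\ref{sec:main} (Theorem~\ref{thm:main}). \emph{For every fixed $s$, there is a randomized polynomial-time algorithm with bounded error that finds and counts the codewords of maximum weight in any binary linear code of shattering number less than $s$.} It also evaluates the generating function of the code, which for graphs is the zero-field Ising partition function. It receives only a generator matrix and the numerical data. No Pfaffian formula, matching algorithm or counting oracle is assumed: the mere existence of polynomial relations is turned into an algorithm. Thus every minor-closed class of graphs or binary codes either has arbitrarily large shattered sets or is tractable in this sense.

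In Section~\ref{sec:classes} we bound the shattering number for all tractable classes named above. For Euler genus $g$ and $m$ edges, we obtain a randomized algorithm for arbitrary weights whose running time is $m^{O(g+1)}$ times a fixed polynomial in the input length, up to a factor depending on $g$. We also cover codes that differ by bounded rank from the cut code of such a graph, where neither the graph nor the perturbation is given. By comparison, the algorithms of Geelen and Kapadia \cite{GK18} for girth and cogirth allow any graph, but take the graph and the perturbation as input and are unweighted. Our exponent grows with the parameter, so the fixed-parameter question of \cite{CDJ20} is not answered here. Nor do we obtain linear descriptions of cut polytopes.

Several ingredients have predecessors. Proposition~\ref{prop:growth} is an algebraic analogue of the Sauer--Shelah lemma \cite{Sau72,She72}. For planar graphs, the relations in question come from the matchgate identities \cite{Val02}. Recovering a polynomial from low-order data appears for principal minors in \cite{RKT15} and, after a generic shift, in identity testing \cite{ASS13}. Lemma~\ref{lem:lines} uses the pencil argument of Jennrich \cite{Har70}, and the weights are handled by bit scaling \cite{EK72}.

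\section{Preliminaries}\label{sec:prelim}
We collect notation and the known results that we use. Graphs are simple, and $[K]=\{1,\dots,K\}$.

\mypar{Graphs and Codes}
A \emph{code} is a linear subspace $C\subseteq\F_2^E$, given by a generator matrix. Its generating function is
$$Z_C=\sum_{c\in C}x^c,\qquad x^c=\prod_{e:\,c_e=1}x_e .$$
\emph{Puncturing} at $e$ deletes the coordinate $e$. \emph{Shortening} at $e$ does so after discarding all words with $c_e=1$. A \emph{minor} of $C$ arises by these two operations. The \emph{distance} between codes $C,C'\subseteq\F_2^E$ is $\dim(C+C')-\dim(C\cap C')$.

The indicator vectors of the cuts of $G$ form the \emph{cut code} $C(G)$, and we write $Z_G=Z_{C(G)}$. Minors of $G$ yield minors of $C(G)$. The dual code $C(G)^\perp$ consists of the edge sets with all degrees even.

\begin{thm}[see \cite{GL99,Tes00}]\label{thm:pfaff}
Let $H$ be embedded in a closed surface of Euler genus $g$. The generating function of the perfect matchings of $H$ is a complex linear combination of $2^g$ Pfaffians of skew-symmetric matrices indexed by $V(H)$. In each of them, the entry at $(u,v)$ is a nonzero constant multiple of $x_{uv}$ if $uv\in E(H)$, and zero otherwise.
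\end{thm}

\mypar{Multilinear Polynomials}
Let $A_E$ be the space of complex multilinear polynomials in the variables $x_e$, $e\in E$. We fix an order on $E$ and so identify $A_T$ with $A_K=A_{[K]}$ for every $T\subseteq E$ of size $K$. Write $f=f_0+x_ef_1$, where $f_0,f_1$ do not involve $x_e$.
\begin{itemize}
\item \emph{Eliminating} $e$ replaces $f$ by $\alpha f_0+\beta f_1$ for some $\alpha,\beta\in\C$.
\item \emph{Transforming} at $e$ replaces $f$ by $(\alpha f_0+\beta f_1)+x_e(\gamma f_0+\delta f_1)$, where $\alpha\delta\ne\beta\gamma$.
\end{itemize}
The set $\D(f)$ of polynomials \emph{derived} from $f$ is obtained by these operations and scalar multiplication. Operations at different variables commute. Hence every member of $\D(f)$ in the variables $T$ arises by eliminating all $e\notin T$, transforming at the elements of $T$, and scaling.

For $S\subseteq E$, let $\partial_S=\prod_{e\in S}\partial/\partial x_e$ and $\pi_S(a)=\prod_{e\in S}(x_e-a_e)$. Taylor's formula reads
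\begin{equation}\label{eq:taylor}
f=\sum_{S\subseteq E}\partial_Sf(a)\,\pi_S(a).
\end{equation}
In $A_K$ we abbreviate $\pi(a)=\pi_{[K]}(a)$.

\mypar{Varieties}
Closure and density refer to the Zariski topology. A \emph{$\Q$-variety} is the zero set in $\C^n$ of polynomials with rational coefficients. Its dimension is the largest transcendence degree of a field $\Q(y)$ generated by the coordinates of one of its points $y$. On a $\Q$-variety of dimension at most $d$, any $d+1$ coordinates satisfy a nonzero polynomial equation over $\Q$.

A set is \emph{$\Q$-constructible} if it is a finite union of \emph{pieces} of the form $\{p_1=\dots=p_l=0,\ p_0\neq0\}$ with rational polynomials $p_i$. Such sets are closed under Boolean operations and coordinate projections, see \cite[Section~3.2]{Mar02}.

\begin{lem}\label{lem:dense}
Let $B\subseteq\C^n\times\C^K$ be $\Q$-constructible, with fibers $B_y\subseteq\C^K$.
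\begin{enumerate}[(i)]
\item The set of all $y$ for which $B_y$ is dense is $\Q$-constructible.
\item A dense fiber $B_y$ contains every point whose coordinates are algebraically independent over $\Q(y)$.
\item There is a number $D$ such that every other fiber lies in the zero set of a nonzero polynomial of degree at most $D$.
\end{enumerate}
\end{lem}
\begin{proof}
The fiber of a piece is dense exactly if $p_1(y,\cdot),\dots,p_l(y,\cdot)$ are zero polynomials and $p_0(y,\cdot)$ is not. Otherwise it is empty or lies in the zero set of a nonzero $p_i(y,\cdot)$. All three claims follow.
\end{proof}

Finally, a nonzero polynomial of degree $D$ vanishes at a uniformly random point of $[R]^K$ with probability at most $D/R$ \cite{Sch80}.

\section{Bounded Shattering Number}\label{sec:main}
In this section, we show that a bound on the shattering number confines all restrictions of a polynomial to a small variety. We then use this variety to compute higher derivatives from lower ones.

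\begin{defi}
For $f\in A_E$ and $T\subseteq E$, let $V_T(f)\subseteq A_T$ be the closure of the set of all scalar multiples of polynomials obtained from $f$ by substituting complex numbers for the variables outside $T$. We call $T$ \emph{shattered} if $V_T(f)=A_T$. The \emph{shattering number} $\sh(f)$ is the largest size of a shattered set, with $\sh(0)=0$. We put $\sh(C)=\sh(Z_C)$ and $\sh(G)=\sh(Z_G)$.
\end{defi}

Since $V_T(f)$ is a cone, this agrees with the definition in the introduction.

\begin{lem}\label{lem:basic}
Transformations preserve $\dim V_T(f)$, and $\sh(f')\le\sh(f)$ for all $f'\in\D(f)$. The shattering number of a code is minor-monotone and invariant under duality.
\end{lem}
\begin{proof}
An elimination with $\alpha\neq0$ is a scalar multiple of a substitution, and every elimination is a limit of these. So $V_T(f)$ contains all polynomials obtained by eliminating the variables outside $T$. Consequently, a transformation outside $T$ leaves $V_T(f)$ unchanged, and an elimination outside $T$ can only shrink it. A transformation inside $T$ acts on it by a linear automorphism of $A_T$.

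Shortening substitutes $x_e=0$, and puncturing substitutes $x_e=1$, up to a factor $2$. Moreover, $Z_{C^\perp}=|C|^{-1}\sum_{c\in C}\prod_e(1+(-1)^{c_e}x_e)$, which arises from $Z_C$ by scaling and by transforming at every variable.
\end{proof}

For $s\geq1$, put
$$K_s=s+2^s-1,\qquad d_s(K)=K+\sum_{j<K_s}\binom Kj .$$
For fixed $s$, the function $d_s$ is a polynomial in $K$.

\begin{prop}\label{prop:growth}
For all $s,K\geq1$, there is a $\Q$-variety $X_{s,K}\subseteq A_K$ of dimension at most $d_s(K)$ that contains every $g\in A_K$ with $\sh(g)<s$. In particular, $\sh(f)<s$ implies $\dim V_T(f)\le d_s(|T|)$ for all $T$.
\end{prop}
\begin{proof}
For $K<K_s$ we take $X_{s,K}=A_K$, so let $K\ge K_s$.

We first find one relation. Write $h\in A_{K_s}$ as $h(x,y)$, with $s$ variables $x$ and $2^s-1$ variables $y$. Let $W(h)$ be the determinant of the $2^s$ vectors $h(\cdot,0)$ and $\frac{\partial h}{\partial y_i}(\cdot,0)$ in $A_s$. The entries of this determinant are distinct coefficients of $h$, so $W$ is a nonzero polynomial over $\Q$. It is the Jacobian of $(\lambda,y)\mapsto\lambda h(\cdot,y)$ at $(1,0)$. If $W(h)\ne0$, this map has dense image, and the variables $x$ are shattered. Thus $W(h)=0$ whenever $\sh(h)<s$.

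For $g\in A_K$ and $U\subseteq[K]$ with $|U|=K_s$, let $g_U$ denote $g$, viewed as a multilinear polynomial in $U$ with coefficients in $\C[x_i:i\notin U]$. We rename its $U$-variables as $\xi_i$. Let $X_{s,K}$ be the set of all $g$ with $W(g_U)=0$ for every such $U$. This is a $\Q$-variety, and by Lemma~\ref{lem:basic} it contains all $g$ with $\sh(g)<s$.

Now fix $g\in X_{s,K}$. Inside $\C(x_1,\dots,x_K)$, consider the field
$$M_0=\Q\big(x_1,\dots,x_K,\ \partial_Sg:|S|<K_s\big)$$
and the field $M$ of all elements algebraic over $M_0$. The transcendence degree of $M$ over $\Q$ is at most $d_s(K)$. It therefore suffices to show that the coefficients of $g$ lie in $M$.

We claim that $\partial_Ug\in M$ whenever $|U|=K_s$. Choose a nonzero polynomial $P$ over $\Q$ of least degree with $P(g_U)=0$; it exists because $W(g_U)=0$. By minimality, the gradient $\nabla P(g_U)$ is nonzero. Its entries do not involve the $x_i$ with $i\in U$. Put $\rho_S=\prod_{i\in S}(\xi_i-x_i)$ and
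$$p(z)=P\Big(z\,\rho_U+\sum_{S\subsetneq U}(\partial_Sg)\,\rho_S\Big)\in M_0[z].$$
By \eqref{eq:taylor}, we have $p(\partial_Ug)=P(g_U)=0$ and $p'(\partial_Ug)=\langle\nabla P(g_U),\rho_U\rangle$. The latter is a polynomial in the $x_i$, $i\in U$, whose coefficients are the entries of $\nabla P(g_U)$ up to sign. Hence it is nonzero. So $p\neq0$, and the claim follows.

By the claim, each derivation $\partial/\partial x_i$ maps the generators of $M_0$, and hence all of $M_0$, into $M$. Differentiating minimal polynomials shows that it maps $M$ into $M$. Thus $\partial_Sg\in M$ for all $S\subseteq[K]$, and by \eqref{eq:taylor} the coefficients of $g$ lie in $M$.

The last statement follows from Lemma~\ref{lem:basic}, as $X_{s,K}$ is closed.
\end{proof}

Suppose that we know all derivatives of $g\in A_K$ at a point $a$ except the highest one. By \eqref{eq:taylor}, we then know the line through $g$ with direction $\pi(a)$. We want to locate $g$ on this line, given that it lies in a small variety.

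\begin{ex}
For the cycle of length $n$, we have $Z_G=\frac12\prod_e(1+x_e)+\frac12\prod_e(1-x_e)$, and $\sh(G)=1$. At $a=(1,\dots,1)$, all derivatives of order less than $n$ agree with those of $\frac12\prod_e(1+x_e)$. So the point $a$ has to be chosen with care, and we will choose it at random.\hfill$\blacktriangleleft$
\end{ex}

Even for random $a$, the line may meet the variety more than once. The next lemma provides a rule for selecting the right intersection point. From now on, fix $K\geq3$ and put
\begin{equation}\label{eq:d}
d=2^{\lfloor(K-1)/2\rfloor}-1 .
\end{equation}

\begin{lem}\label{lem:lines}
Let $Y_0\subseteq A_K$ be a $\Q$-variety of dimension at most $d$. For $r\geq0$, define
\begin{align*}
B_r(y)&=\{a\in\C^K:\ y+c\,\pi(a)\in Y_r\text{ for some }c\neq0\},\\
Y_{r+1}&=\{y\in Y_r:\ B_r(y)\text{ is dense}\}.
\end{align*}
Then all $Y_r$ are $\Q$-constructible, and $Y_{d+1}=\emptyset$.
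\end{lem}
\begin{proof}
Constructibility follows from Lemma~\ref{lem:dense}(i). Let $r=d+1$ and assume that $y_0\in Y_r$. For $i=1,\dots,r$, choose $a^i\in\C^K$ with coordinates algebraically independent over $\Q(y_0,a^1,c_1,\dots,a^{i-1},c_{i-1})$. By Lemma~\ref{lem:dense}(ii), there is $c_i\ne0$ with
$$y_i=y_{i-1}+c_i\,\pi(a^i)\in Y_{r-i}.$$
As $y_r\in Y_0$, the coefficients of $z=y_r-y_0=\sum_ic_i\pi(a^i)$ generate a field of transcendence degree at most $d$ over $\Q(y_0)$.

Split $\{2,\dots,K\}$ into sets $S,S'$ of size at least $\lfloor(K-1)/2\rfloor$, and put $u_i=\pi_S(a^i)$ and $v_i=\pi_{S'}(a^i)$. The products $\pi_S(a)$ span $A_S$, which has dimension at least $r$. Since the coordinates of all $a^i$ are algebraically independent, $u_1,\dots,u_r$ are linearly independent. The same holds for $v_1,\dots,v_r$.

Substituting $x_1=\lambda$ in $z$ gives the matrix
$$\sum_{i=1}^rc_i(\lambda-a^i_1)\,u_i\otimes v_i\in A_S\otimes A_{S'}.$$
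Its rank is less than $r$ exactly if $\lambda\in\{a^1_1,\dots,a^r_1\}$. So these $r$ numbers are roots of a nonzero $r\times r$ minor, and hence algebraic over $\Q(z)$. But they are algebraically independent over $\Q(y_0)$, which contradicts $r>d$.
\end{proof}

To handle large weights, we need coefficients that depend on a parameter $t$ and are known only modulo $t^L$. The essential point of the next result is that \emph{no precision is lost}. We write $c_X$ for constants depending only on $X$ and $K$.

\begin{prop}\label{prop:decode}
Let $X\subseteq A_K$ be a $\Q$-variety of dimension at most $d$. There are a constant $D$ and a deterministic algorithm with the following property. Let $L\geq1$, and let $\varphi\in\Q[t][x_1,\dots,x_K]$ be multilinear in $x$ and belong to $X$ for every nonzero value of $t$. Given $a\in\Q^K$ and
$$\partial_S\varphi(a)\bmod t^L\qquad\text{for all }S\subsetneq[K],$$
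the algorithm returns $\partial_{[K]}\varphi(a)\bmod t^L$, provided that $a$ avoids the zeros of a nonzero polynomial of degree at most $DL$ that depends only on $\varphi$ and $L$. In that case, its running time is at most $c_X$ times a fixed polynomial in $L$ and the encoding lengths of $a$ and $\varphi\bmod t^L$.
\end{prop}
\begin{proof}
For each set $I$ of $d+1$ coordinates of $A_K$, fix a nonzero polynomial $P_I$ over $\Q$ in these coordinates that vanishes on $X$. Then $P_I(\varphi)=0$ in $\Q[t]$.

We determine the coefficients of $t^0,\dots,t^{L-1}$ in $\varphi$ one after another. Suppose that
$$\varphi=g+t^jh+t^{j+1}(\cdots),$$
where $g$ has degree less than $j$ in $t$ and is known, and $h\in A_K$ is the next coefficient. The polynomial $P_I(g+t^jy)\in\Q[t][y]$ is nonzero. Let $Q_I(y)$ be the coefficient of the lowest power of $t$ that occurs in it. We can compute $Q_I$. It is nonzero, involves only the coordinates in $I$, and has degree at most $\deg P_I$. Moreover, $P_I(\varphi)=0$ gives $Q_I(h)=0$.

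Let $Y_0$ be the common zero set of all $Q_I$. Any $d+1$ coordinates of a point of $Y_0$ are algebraically dependent, so $\dim Y_0\le d$. Define $Y_r$ as in Lemma~\ref{lem:lines}. There is an $r\le d$ with $h\in Y_r\setminus Y_{r+1}$, and then $B_r(h)$ is not dense. Note that $Y_0$, $h$ and $r$ depend only on $\varphi$ and $j$.

By \eqref{eq:taylor}, the input determines a point $h_0$ such that $h=h_0+c^*\pi(a)$, where $c^*$ is the coefficient of $t^j$ in $\partial_{[K]}\varphi(a)$. If $a\notin B_r(h)$, the line $h_0+\C\pi(a)$ meets $Y_r$ only in $h$. It then misses $Y_{r+1}$ and all later sets. This gives the rule: \emph{take the largest $r$ for which the line meets $Y_r$, and return the unique intersection point.}

It remains to bound the work. Treat the coefficients $q$ of all $Q_I$ as additional variables. By Lemma~\ref{lem:dense}(i), the sets $\{(q,y):y\in Y_r\}$ for $r\le d$ are $\Q$-constructible. They depend only on $X$, so we fix descriptions of them in advance. Substituting the actual $q$ and $y=h_0+c\,\pi(a)$ leaves a bounded number of univariate equations and inequations in $c$, of bounded degree. Whether they have a solution, and its value if it is unique, is found by computing greatest common divisors over $\Q$.

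Finally, Lemma~\ref{lem:dense}(iii), applied with $(q,y)$ as the parameter, gives one constant $D$ such that $B_r(h)$ lies in the zero set of a nonzero polynomial of degree at most $D$. We multiply these polynomials over $j=0,\dots,L-1$.
\end{proof}

\mypar{Algorithmic Consequences}
We first state the algorithm for an arbitrary variety, since this gives a better exponent for surfaces. Let $\ell$ denote the encoding length of the input.

\begin{prop}\label{prop:algorithm}
Let $X\subseteq A_K$ be a $\Q$-variety of dimension at most $d$, with $d$ as in \eqref{eq:d}. Consider codes $C\subseteq\F_2^E$ with $|E|=m$ such that every member of $\D(Z_C)$ in $K$ variables lies in $X$. For such codes, the following tasks can be solved in time $c_X\,m^K\ell^{O(1)}$ with error probability at most $1/3$:
\begin{enumerate}[(a)]
\item given $b\in\Q^E$, compute $Z_C(b)$;
\item given $w\in\mathbb Z^E$, find a codeword of maximum weight and the number of such codewords.
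\end{enumerate}
\end{prop}
\begin{proof}
Choose $a\in[R]^E$ uniformly at random, with $R$ specified below. We work with multilinear polynomials $f$ over $\Q[t]$ that belong to $\D(Z_C)$ for every nonzero value of $t$. The \emph{table} of $f$ of precision $L$ is the list of all $\partial_Sf(a)\bmod t^L$ with $|S|\le K-1$. If $t$ does not occur, we take $L=1$.

\emph{Step 1: Splitting.} Given the table of $f=f_0+x_ef_1$, we compute the tables of $f_0$ and $f_1$ of the same precision. For $e\notin S$, we have
$$\partial_Sf_1(a)=\partial_{S\cup\{e\}}f(a),\qquad\partial_Sf_0(a)=\partial_Sf(a)-a_e\,\partial_Sf_1(a).$$
The only missing values are $\partial_Tf(a)$ with $|T|=K$ and $e\in T$. We obtain them from Proposition~\ref{prop:decode}, applied to the polynomial $\varphi$ that arises from $f$ by substituting $a$ outside $T$.

Conversely, the tables of $p$ and $p'$ determine those of their linear combinations and, for a new variable $x_e$, that of $p+x_ep'$. So one splitting suffices to carry out any elimination or transformation with coefficients in $\Q[t]$.

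\emph{Step 2: The table of $Z_C$.} Let $E=[m]$, and let $Z_i$ be the generating function of the projection of $C$ onto the first $i$ coordinates. Then $Z_0=1$, $Z_m=Z_C$, and $Z_i\in\D(Z_C)$. If coordinate $i$ is linearly independent of the earlier ones on $C$, then $Z_i=(1+x_i)Z_{i-1}$. Otherwise, Gaussian elimination yields a set $P\subseteq[i-1]$ with $c_i=\sum_{e\in P}c_e$ for all $c\in C$. In this case
$$Z_i=\tfrac12(1+x_i)\,Z_{i-1}+\tfrac12(1-x_i)\,Z_{i-1}^P,$$
where $Z_{i-1}^P$ arises from $Z_{i-1}$ by the transformations $x_e\mapsto-x_e$ for $e\in P$. Thus at most $m^2$ splittings give the table of $Z_C$. Substituting $x_e=b_e$ for one variable after another solves (a).

\emph{Step 3: Scaling.} After negating $w$, we may minimize. Let $B$ be the largest bit length of a weight, and put $w^j_e=\operatorname{sign}(w_e)\lfloor|w_e|/2^j\rfloor$. Then $w^B=0$ and $w^0=w$. Let $\mu_j$ be the minimum of $w^j(c)=\sum_{e:\,c_e=1}w^j_e$ over $C$, and let
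$$F_j=\sum_{c\in C}t^{\,w^j(c)-\mu_j}\,x^c .$$
For $t\neq0$, this polynomial belongs to $\D(Z_C)$. We compute its table of precision $L=m+1$ for $j=B,\dots,0$, starting from $F_B=Z_C$.

Suppose that the table of $F_j$ is known. Replacing $t$ by $t^2$ gives a table of precision $2L$. The vector $\varepsilon=w^{j-1}-2w^j$ has entries in $\{-1,0,1\}$. For each $e$ with $\varepsilon_e\neq0$, we replace the current polynomial $f_0+x_ef_1$ by
$$f_0+t\,x_ef_1\quad\text{if }\varepsilon_e=1,\qquad t\,f_0+x_ef_1\quad\text{if }\varepsilon_e=-1 .$$
By Step~1, the precision remains $2L$. The resulting polynomial is $t^\nu F_{j-1}$ for some integer $\nu$. Each term has been multiplied by a power of $t$ with exponent between $0$ and $m$, so $0\le\nu\le m$. All coefficients and all $a_e$ are positive. Hence $\nu$ is the lowest exponent in the value of this polynomial at $a$, and we can read it off the table. Dividing by $t^\nu$ gives the table of $F_{j-1}$ of precision $2L-\nu\ge L$.

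\emph{Step 4: The optimal codewords.} Modulo $t$, the polynomial $F_0$ is the sum of $x^c$ over all optimal codewords $c$. Substituting $x_e=1$ for all $e$ counts them. To find one, we split at each variable in turn. We continue with $f_0$ if $f_0(a)\not\equiv0\pmod t$, and with $f_1$ otherwise. By positivity, this test tells us exactly whether an optimal codeword with $c_e=0$ extends the earlier choices.

\emph{Analysis.} In a run without errors, the sequence of polynomials $f$ does not depend on $a$. In each call of Proposition~\ref{prop:decode}, the polynomial $\varphi$ therefore depends only on the coordinates of $a$ outside $T$, which are independent of those in $T$. So each call of this sequence fails with probability at most $2DL/R$. There are at most $m^2+(B+2)m$ splittings, with at most $m^{K-1}$ calls each. Taking $R$ to be $6DL$ times the resulting bound on the number of calls, the total error probability is at most $1/3$.

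In a run without errors, all table entries have encoding length polynomial in $\ell$ and $\log R$. The stated time bound follows. We abort any run that exceeds it.
\end{proof}

\begin{thm}\label{thm:main}
For every fixed $s$, there is a randomized polynomial-time algorithm with error probability at most $1/3$ that solves tasks \textup{(a)} and \textup{(b)} for all binary linear codes $C$ with $\sh(C)<s$. In particular, it solves \MC with arbitrary weights, and counts the maximum cuts, on all graphs $G$ with $\sh(G)<s$.
\end{thm}
\begin{proof}
Since $d_s$ is a polynomial, there is a $K\geq3$ with $d_s(K)<2^{\lfloor(K-1)/2\rfloor}$. By Lemma~\ref{lem:basic} and Proposition~\ref{prop:growth}, the variety $X_{s,K}$ satisfies the hypotheses of Proposition~\ref{prop:algorithm}.
\end{proof}

Repetition makes the error probability exponentially small. The equivalence of optimization and separation \cite{GLS88} thus yields the following.

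\begin{cor}
For every fixed $s$, the separation problem for $\CutP(G)$ can be solved in randomized polynomial time on graphs with $\sh(G)<s$.
\end{cor}

\section{Surfaces, Perturbations and Clique-Sums}\label{sec:classes}
In this section, we bound the shattering number for several classes. It suffices each time to bound $\dim V_T$ by a polynomial in $|T|$, since a shattered set has $\dim V_T=2^{|T|}$. The structures that appear below are used only in the proofs and are not given to the algorithm.

\begin{prop}\label{prop:genus}
For all $g\geq0$ and $K\geq1$, there is a $\Q$-variety $X\subseteq A_K$ of dimension at most $2^{g+1}K^2+4K$ with the following property: if $G$ has Euler genus at most $g$, then every member of $\D(Z_G)$ in $K$ variables lies in $X$. In particular, $\sh(G)\le g+O(\log(g+2))$.
\end{prop}
\begin{proof}
The graph $G$ is a minor of a graph $H$ of maximum degree at most $3$ on the same surface. Following Fisher \cite{Fis66}, replace each node of $H$ of degree $k$ by a copy of $K_k$, with one node for each incident edge. The resulting graph $H'$ lies on the same surface, and the edges of $H$ are pairwise disjoint in it. A set $J\subseteq E(H)$ is the intersection of a perfect matching of $H'$ with $E(H)$ exactly if $E(H)\setminus J$ has all degrees even, and this matching is then unique.

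Let $f$ be the generating function of the perfect matchings of $H'$, with the variables of the new edges set to $1$. Exchanging $f_0$ and $f_1$ at every variable turns $f$ into $Z_{C(H)^\perp}$. By the proof of Lemma~\ref{lem:basic}, we get $Z_G\in\D(f)$.

Let $J_i$ be the skew-symmetric $2K\times2K$ matrix whose only nonzero entry above the diagonal is a $1$ at $(2i-1,2i)$. Let $\Gamma\subseteq A_K$ be the closure of the set of polynomials
$$\lambda\,\Pf\Big(N+\sum_{i=1}^Kx_iJ_i\Big),\qquad\lambda\in\C,\quad N\text{ skew-symmetric}.$$
Then $\dim\Gamma\le1+\binom{2K}2\le2K^2$.

Take $T\subseteq E(H)$ with $|T|=K$ and one of the Pfaffians that Theorem~\ref{thm:pfaff} provides for $f$. Substitute numbers for the variables outside $T$. After permuting and scaling rows and columns, we obtain a scalar multiple of
$$\Pf\begin{pmatrix}N_1+\sum_ix_iJ_i&N_2\\-N_2^{\top}&N_3\end{pmatrix},$$
where $N_3$ has even order. If $N_3$ is invertible, this equals
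$$\Pf(N_3)\,\Pf\Big(N_1+N_2N_3^{-1}N_2^{\top}+\sum_ix_iJ_i\Big)\in\Gamma .$$
By continuity, it lies in $\Gamma$ for every $N_3$. Hence $V_T(f)$ lies in the closure of the set of sums of $2^g$ elements of $\Gamma$. Let $X$ be the closure of the set of all transforms of such sums. It is a $\Q$-variety, and the transformations add at most $4K$ parameters.
\end{proof}

The inequality $2^{g+1}K^2+4K<2^{\lfloor(K-1)/2\rfloor}$ holds for some $K=O(g+1)$. So Proposition~\ref{prop:algorithm} gives:

\begin{cor}\label{cor:genus}
On graphs with $m$ edges and Euler genus at most $g$, \MC with arbitrary weights can be solved, and the maximum cuts can be counted, by a randomized algorithm with bounded error in time $c_g\,m^{O(g+1)}\ell^{O(1)}$.
\end{cor}

This includes graphs of bounded crossing number or bounded skewness, as they have bounded genus. Next we consider perturbations.

\begin{prop}\label{prop:perturb}
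Let $C$ and $C'$ be codes. Assume that they have distance at most $r$, or that $C$ arises from $C'$ by puncturing at most $r$ coordinates. Then $\sh(C')$ is bounded by a function of $\sh(C)$ and $r$.
\end{prop}
\begin{proof}
In the first case, let $C\cap C'$ have codimension $r_1$ in $C$ and $r_2$ in $C'$. As in Step~2 above, $Z_{C\cap C'}$ is a linear combination of $2^{r_1}$ polynomials that arise from $Z_C$ by sign changes of variables. The code $C'$ is a union of $2^{r_2}$ cosets of $C\cap C'$. Passing to a coset exchanges $f_0$ and $f_1$ at some variables. Hence $Z_{C'}$ is a linear combination of at most $2^r$ transforms of $Z_C$, and Lemma~\ref{lem:basic} yields
$$\dim V_T(Z_{C'})\le2^r\dim V_T(Z_C).$$
By Proposition~\ref{prop:growth}, this is polynomial in $|T|$.

In the second case, $C'$ has distance at most $r$ from $C\times\F_2^{k}$, where $k\le r$. The additional coordinates multiply $Z_C$ by factors $1+x_e$, which does not change the shattering number.
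\end{proof}

Thus Theorem~\ref{thm:main} applies to every code at bounded distance from the cut code of a graph of bounded genus, or from its dual.

We turn to clique-sums. Let $(\T,(B_u))$ be a tree-decomposition of $G$. Its \emph{adhesion sets} are the sets $B_u\cap B_v$ for $uv\in E(\T)$. For a node $u$, let $E_u$ consist of the edges of $G[B_u]$ and all nonempty even subsets of the adhesion sets at $u$. The \emph{torso code} at $u$ is
$$C_u=\big\{(|S\cap e|\bmod2)_{e\in E_u}:\ S\subseteq B_u\big\}.$$
If the adhesion sets have size at most $3$, this is the cut code of the usual torso.

\begin{thm}\label{thm:sums}
Assume that $G$ has a tree-decomposition whose adhesion sets have size at most $k$ and whose torso codes have shattering number less than $s$. Then $\sh(G)$ is bounded by a function of $k$ and $s$.
\end{thm}
\begin{proof}
A \emph{state} of a node set is a subset of it, taken up to complementation. The state of a set is determined by its parities on the even subsets. Assign every edge of $G$ to one bag containing it. Up to a constant factor, $Z_G$ is a sum over all families of states of the bags that agree on the adhesion sets. The summand is the product, over all bags, of the variables of the assigned edges that are cut.

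Let $T\subseteq E(G)$ with $|T|=K\geq1$, and substitute positive reals for the other variables. Let $\T'$ be the smallest subtree of $\T$ containing all nodes to which an edge of $T$ is assigned. Call a node \emph{special} if it is one of these or has degree at least $3$ in $\T'$. There are at most $2K$ special nodes, each of degree at most $K$ in $\T'$. They divide $\T'$ into at most $2K$ paths.

Summing over a component of $\T-V(\T')$ leaves a positive function of the state $S$ of one adhesion set. The characters $(-1)^{|S\cap e|}$, for the even subsets $e$ of this set, form a basis of the functions on its states. Taking logarithms, we can therefore write our function as
$$\lambda\prod_{e\neq\emptyset}y_e^{\,|S\cap e|\bmod2}\qquad\text{with }\lambda,y_e>0 .$$
We absorb these factors into the adjacent node of $\T'$.

For a special node $u$, let $T_u\subseteq E_u$ consist of the edges of $T$ assigned to $u$ and the nonempty even subsets of the adhesion sets between $u$ and its neighbors in $\T'$. Then $|T_u|\le K(1+2^k)$. The contribution of $u$, as a function of the states of these adhesion sets and of the variables in $T$, is a fixed linear function of a polynomial $g_u\in A_{T_u}$. Up to a scalar, $g_u$ arises from $Z_{C_u}$ by rescaling variables and then substituting $1$ outside $T_u$. Hence $g_u\in X_{s,|T_u|}$. Each of the paths contributes a matrix indexed by the states at its two ends, which has at most $4^k$ entries.

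So the restriction of $Z_G$ is a fixed polynomial function of the $g_u$ and these matrices. Since the positive real points are dense, we conclude that
$$\dim V_T(Z_G)\le1+2K\,d_s\big(K(1+2^k)\big)+2K\cdot4^k .$$
This is polynomial in $K$.
\end{proof}

\begin{cor}\label{cor:classes}
For fixed $k$, $s$ and $H$, each of the following classes has bounded shattering number. Hence weighted \MC is solvable on it in randomized polynomial time.
\begin{enumerate}[(i)]
\item Graphs of treewidth at most $k$.
\item Graphs built by any number of clique-sums of order at most $3$ from graphs of shattering number less than $s$.
\item $H$-minor-free graphs, if $H$ can be drawn with one crossing.
\item The $k$-sums of two graphs of shattering number less than $s$.
\end{enumerate}
\end{cor}
\begin{proof}
We apply Theorem~\ref{thm:sums}. In (i), the torso codes have bounded length. In (ii), they are cut codes of subgraphs of the summands. By Robertson and Seymour \cite{RS93}, the graphs in (iii) are built by clique-sums of order at most $3$ from planar graphs and graphs of bounded treewidth. So (iii) follows from (i), (ii) and Proposition~\ref{prop:genus}. In (iv), puncturing at most $2^k$ coordinates of a torso code leaves the cut code of a subgraph of a summand, and Proposition~\ref{prop:perturb} applies.
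\end{proof}

\section{Conclusion}
We have shown that polynomial relations among the conditional generating functions of cuts suffice to optimize over the cut polytope in randomized polynomial time, whatever structure causes these relations. The criterion covers surfaces, single-crossing-minor-free graphs and their combinations. It fails for $K_6$-minor-free graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$, by the hardness result of \cite{Bar83}.

Randomness enters only through the choice of the point $a$. This suggests our first question.

\begin{question}
Does Theorem~\ref{thm:main}, or at least Corollary~\ref{cor:genus}, hold with a deterministic algorithm?
\end{question}

The exponent of the running time comes from storing all derivatives of order less than $K$. The question of \cite{CDJ20} could be approached by compressing this table.

\begin{question}
Is \MC with arbitrary weights fixed-parameter tractable in the genus, or even in the shattering number?
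\end{question}

Finally, we have proved only that bounded shattering number is sufficient.

\begin{question}
Is finding a codeword of maximum weight NP-hard on every minor-closed class of binary codes with unbounded shattering number?
\end{question}

\end{document}
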